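# The tenfold way for determinants of Gaussian block matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study determinants of centred Gaussian pencils $\sum_i L_i\otimes Y_i$. The $L_i$ are fixed real square matrices, and the $Y_i$ are independent Gaussian symmetric or antisymmetric matrices of even size $n\to\infty$. The covariance may be degenerate. Unless it vanishes identically, such a determinant factors into components, each belonging to one of the ten symmetry classes. We prove that the joint absolute moments of the components, of all non-negative real orders, are asymptotically those of independent classical ensembles times an explicit Gaussian factor. A central limit theorem for the log-determinant follows, with variance determined by the dimension of a symmetry algebra. If no component is of Wigner–Dyson type, the moment formula holds for complex exponents with non-negative real part, with relative error $O(1/n)$. In that case the moments are asymptotically of Gamma type, and we obtain mod-Gaussian convergence and precise upper deviations.

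## 1. Introduction

*Moments of Gamma type:* Eichelsbacher and Knichel [EK], building on Dal Borgo, Hovhannisyan and Rouault [DHR], prove mod-Gaussian convergence for determinants whose Mellin transforms are products of Gamma ratios. They observe that one Laguerre product serves many models. Among these are the seven chiral and Bogoliubov–de Gennes ensembles which, together with Dyson's three, form the tenfold way [AZ]. Their argument starts from Selberg's integral. That formula is in general lost once blocks of the matrix are repeated, correlated or given different variances.

*Gaussian block matrices:* We show that the conclusion survives the loss of the formula. Our model is the pencil
$$L=\sum_{i=1}^g L_i\otimes Y_i .\tag{1.1}$$
After passing to real coordinates, it covers every block matrix whose blocks are fixed linear combinations of independent GOE, GUE, GSE and Ginibre matrices and their adjoints. No eigenvalue density is available, and the law of $L$ is often supported on a proper subspace.

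*Random determinants:* Earlier work on pencils mostly concerns the leading order. Mai and Speicher [MS] express the Fuglede–Kadison determinant of the limiting operator through Gurvits' capacity. Log-determinants of pencils at this order underlie the Brown measure theorems of Han [H] and of Collins et al. [CKMYZ]. Jury, van Rensburg and Roman [JRR] prove Szegő-type limits for unitary pencils whose limiting operator is invertible.

In (1.1) the origin lies in the limiting spectrum, so the problem is of Fisher–Hartwig type. Asymptotics of this kind, including the constant, are known for instance for the GUE [K] and for matrices with i.i.d. entries [CL]. I know of no published result of this precision for general pencils.

*Second-order analysis:* We factor $|\det L|$ exactly into determinants of irreducible symmetric pencils $H$. Each has a covariance map $\Phi$ on a space of matrices of fixed size, and a symmetry class with a classical Gaussian ensemble $\hat H$. For one component, the main theorem says that for real $z\ge0$, as $n\to\infty$ through even integers,
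$$\frac{\mathbb E|\det H|^z}{\mathbb E|\det \hat H|^z}\longrightarrow {\det}'(1-\Phi^2)^{-z^2/2}\left(\frac{\det'_{\rm sym}(1+\Phi)}{\det'_{\rm skew}(1+\Phi)}\right)^{z/2}.\tag{1.2}$$
The prime omits the eigenvalues $\pm1$ of $\Phi$, and the subscripts restrict $\Phi$ to symmetric or antisymmetric matrices. In the seven chiral and Bogoliubov–de Gennes classes, (1.2) holds for all complex $z$ with $\operatorname{Re}z\ge0$. We do not treat negative exponents, constant terms in the pencil, or complex exponents in the presence of a Wigner–Dyson component.

*The method:* We interpolate between $\hat H$ and $H$. The identity $X\nabla|\det X|^z=z|\det X|^z$ gives a hierarchy of exact equations for expected *derivatives* of $|\det|^z$. A weak bound on eigenvector overlaps truncates the hierarchy at any prescribed order. No local universality theorem is used.

Section 2 describes the models, and Section 3 states the main theorem. Sections 4–6 prove it. Section 7 contains limit theorems and examples. Two auxiliary computations are in the Appendix.

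## 2. Classes of models

### 2.1. Block Hamiltonians

Throughout, $n$ is even and $Y_i=(X_i+\varsigma_iX_i^T)/\sqrt{2n}$. Here $\varsigma_i=\pm1$, and the $X_i$ are independent $n\times n$ matrices with i.i.d. standard real Gaussian entries. A *Hamiltonian* is a real symmetric matrix of size $N=an$ of the form
$$H=\sum_i K_i\otimes Y_i,\qquad K_i\in M_a(\mathbb R),\quad K_i^T=\varsigma_iK_i,\quad \sum_iK_iK_i^T=I,\tag{2.1}$$
with $K_i$ independent of $n$.

We identify $W\in M_a$ with $W\otimes I_n$, and write $\operatorname{tr}$ and $\operatorname{tr}_a$ for the traces on $M_N$ and $M_a$. The partial trace $\underline X\in M_a$ is defined by $\operatorname{tr}_a(W\underline X)=n^{-1}\operatorname{tr}(WX)$. The Hilbert–Schmidt norms on $M_a$ and $M_N$ are $|\cdot|$ and $\|\cdot\|_2$.

The map $\Phi(W)=\sum_iK_iWK_i^T$ is self-adjoint and commutes with transposition. Since
$$\sum_i|K_iW\mp WK_i|^2=2\operatorname{tr}_a\big(W^T(1\mp\Phi)W\big),$$
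its spectrum lies in $[-1,1]$, and its eigenspaces for $\pm1$ are
$$\mathcal A_\pm=\{A:K_iA=\pm AK_i\text{ for all }i\}.$$
The *symmetry algebra* $\mathcal A=\mathcal A_+\oplus\mathcal A_-$ is graded and closed under transposition. Moreover
$$\Phi(AWA')=\Phi(A)\Phi(W)\Phi(A')\qquad(A,A'\in\mathcal A).\tag{2.2}$$
We call elements of $\mathcal A$ *soft* and elements of $\mathcal A^\perp$ *hard*. The product of a soft and a hard matrix is hard.

Fix an orthonormal eigenbasis of $\Phi$, with eigenvalues $\phi_B$. We write $\sum_B$ for a sum over the whole basis, $\sum_A$ over its soft elements, and $\sum'_B$ over its hard elements. From $\sum_i(K_i)_{xy}(K_i)_{x'y'}=\sum_B\phi_BB_{xx'}B_{yy'}$ we get
$$\Sigma(X):=\mathbb E[H\operatorname{tr}(HX)]=\frac1n\sum_B\phi_BB(X+X^T)B^T,\qquad \mathbb E[HXH]=\Phi(\underline X)+\frac1n\sum_B\phi_BBX^TB.\tag{2.3}$$

### 2.2. The tenfold way

Write $I$ as a sum of minimal orthogonal projections in $\mathcal A_+$. They split $H$ into a direct sum of Hamiltonians, its *components*. Let $e,e'$ be two of these projections and $0\ne U\in e\mathcal A_\pm e'$. Minimality forces $U^TU$ and $UU^T$ to be multiples of $e'$ and $e$. So $U$ is a multiple of an isometry, and the two components are conjugate up to sign.

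Keeping one component from each such equivalence class gives a *reduced* Hamiltonian $H=H_1\oplus\dots\oplus H_r$. Its block projections $e_j$ have ranks $a_j$, and $\mathcal A=\bigoplus_j\mathcal A_j$ with $\mathcal A_j=e_j\mathcal Ae_j$. We choose the eigenbasis so that each element lies in one of the spaces $e_iM_ae_j$.

Each $\mathcal A_j$ is a real graded division algebra. There are ten of these [W], and their relation to the tenfold way is well known [B]. The even part $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, and we put $\beta=\dim\mathbb F$. The odd part is $0$ or $\mathbb FU$ with $U$ orthogonal.

| $\mathbb F$ | odd part | class | $\alpha$ |
|---|---|---|---|
| $\mathbb R,\mathbb C,\mathbb H$ | zero | AI, A, AII (Wigner–Dyson) | – |
| $\mathbb R,\mathbb C,\mathbb H$ | $U$ commutes with $\mathbb F$, $U^2=1$ | BDI, AIII, CII | $\beta-1$ |
| $\mathbb R,\mathbb H$ | $U$ commutes with $\mathbb F$, $U^2=-1$ | CI, DIII | $1$ |
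| $\mathbb C$ | $U$ antilinear, $U^2=1$ | D | $0$ |
| $\mathbb C$ | $U$ antilinear, $U^2=-1$ | C | $2$ |

The matrix $H$ takes values in
$$\mathfrak p=\{X=X^T: XA=\Phi(A)X\text{ for all }A\in\mathcal A\}.$$
Let $\mathcal P$ be the orthogonal projection onto $\mathfrak p$, and put $R=\sum_jr_je_j$ with $r_j=\dim\mathcal A_j/a_j$. The soft part of $\Sigma$ is
$$\hat\Sigma(X):=\frac1n\sum_A\phi_AA(X+X^T)A^T=\frac2nR\,\mathcal P(X).\tag{2.4}$$
Indeed, the sum does not depend on the homogeneous orthonormal basis. Replacing $A$ by $UA$, with $U$ homogeneous and orthogonal, shows that it takes values in $\mathfrak p$. It is self-adjoint, and it equals $\frac2nRX$ on $\mathfrak p$ because $\sum_AAA^T=R$.

Let $\hat H=\bigoplus_j\hat H_j$ be centred Gaussian with covariance $\hat\Sigma$. Its blocks are independent, and they are the real forms of the classical ensembles in the table. They have no zero modes, since $n$ is even and $\operatorname{tr}_aU=0$.

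Outside the Wigner–Dyson classes, $\hat H_j$ has $p=a_jn/2\beta$ positive eigenvalues of multiplicity $\beta$. Their density is proportional to $\prod_{k<l}|\lambda_k^2-\lambda_l^2|^\beta\prod_k\lambda_k^\alpha e^{-a_jn\lambda_k^2/4}$. As in [EK], Selberg's integral and Stirling's formula give
$$\begin{aligned}\mathbb E|\det\hat H_j|^z&=\Big(\frac4{a_jn}\Big)^{a_jnz/2}\prod_{k=0}^{p-1}\frac{\Gamma(\frac{\alpha+1+\beta k}2+\beta z)}{\Gamma(\frac{\alpha+1+\beta k}2)}\\&=e^{-a_jnz/2}\,n^{\beta z^2+(\alpha-\beta/2)z}\,\Psi_j(z)\big(1+O(1/n)\big).\end{aligned}\tag{2.5}$$
This holds locally uniformly on $\operatorname{Re}z\ge0$, where $\Psi_j$ is analytic and has no zeros.

### 2.3. Arbitrary pencils

**Proposition 2.1.** *Let $L$ be a pencil (1.1) with $L_i\in M_b(\mathbb R)$, whose determinant is not almost surely zero for at least one $n$. There are $\kappa>0$, a reduced Hamiltonian $\bigoplus H_j$ and positive integers $\mu_j$ such that, for all $n$,*
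$$|\det L|^2=\kappa^{2bn}\prod_j|\det H_j|^{\mu_j}.$$

*Proof.* We use the Kempf–Ness argument [KN]. Minimise $\sum|L_i'|^2$ over the closure of the orbit of $(L_i)$ under left and right multiplication by $SL_b(\mathbb R)$. The minimising pencil $L'$ has the same determinant as $L$, so it is non-zero. The first-order conditions give $\sum L_i'L_i'^T=\sum L_i'^TL_i'=\kappa^2I$. Hence $\kappa^{-1}\begin{pmatrix}0&L'\\L'^T&0\end{pmatrix}$ is a Hamiltonian. Split it into components. ∎

## 3. Main Theorem

For $z\in\mathbb C^r$ put $Z=\sum_jz_je_j$ and
$$Q(z)=-\frac12\sideset{}{'}\sum_B\log(1-\phi_B^2)\operatorname{tr}_a(B^TZBZ)+\frac12\sideset{}{'}\sum_B\log(1+\phi_B)\operatorname{tr}_a(ZB^2).$$

**Theorem 3.1.** *Let $H=\bigoplus H_j$ be a reduced Hamiltonian. As $n\to\infty$ through even integers,*
$$\mathbb E\prod_j|\det H_j|^{z_j}=e^{Q(z)}\prod_j\mathbb E|\det\hat H_j|^{z_j}\,\big(1+o(1)\big),$$
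*locally uniformly on $[0,\infty)^r$. If no $H_j$ is of Wigner–Dyson type, this holds locally uniformly on $\{z\in\mathbb C^r:\operatorname{Re}z_j\ge0\text{ for all }j\}$, with $O(1/n)$ in place of $o(1)$.*

We now set up the proof. The exponent $z$ stays in a fixed compact set. Constants never depend on $n$, $z$ or the parameter $s$ below. We put $c_0=1/100$, and $\varepsilon\in(0,c_0/40]$ is a small constant chosen last. An event is *overwhelming* if its probability is at least $1-e^{-\log^3n}$ for large $n$. We write $x\prec y$ if $|x|\le n^cy$ is overwhelming for every $c>0$.

For $X=\bigoplus X_j\in\mathfrak p$ and $s\in[0,1]$, with $H$ and $\hat H$ independent, let
$$F(X)=\prod_j\big(e^{a_jn/2}|\det X_j|\big)^{z_j},\qquad H_s=\sqrt s\,H+\sqrt{1-s}\,\hat H,\qquad M(s)=\mathbb EF(H_s).$$
The matrix $H_s$ satisfies (2.3) with a map $\Phi_s$ that equals $\Phi$ on $\mathcal A$ and $s\Phi$ on $\mathcal A^\perp$. We denote its eigenvalues by $\phi_{B,s}$.

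Let $\nabla$ be the gradient on $\mathfrak p$, and put $D=\hat\Sigma\nabla=\frac2nR\nabla$. The entries of $D$ commute, so $D$ can be handled like an element of $\mathfrak p$. For $s<1$ the matrix $H_s$ has a Gaussian density on $\mathfrak p$. For a polynomial $f$ we can therefore define
$$\langle f\rangle_s=\mathbb E\big[(f(D)F)(H_s)\big]$$
in the sense of distributions. The heat equation for this density gives
$$\partial_s\langle f\rangle_s=\frac n4\sideset{}{'}\sum_B\phi_B\big\langle f\,\operatorname{tr}(B^TDR^{-1}BR^{-1}D)\big\rangle_s.\tag{3.1}$$

We also have the matrix identity of distributions
$$X\nabla F=ZF.\tag{3.2}$$
To see this, fix $V\in M_N$. Since $e_jX^{-1}\in\mathfrak p$, the derivative of $\det X_j$ along the linear vector field $\mathcal P(VX)$ is $\operatorname{tr}(Ve_j)\det X_j$. So the time-$\tau$ flow of this field multiplies $F$ by $e^{\tau\operatorname{tr}(VZ)}$.

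## 4. A priori bounds

**Lemma 4.1.** *$\mathbb E|F(H_s)|^2\le n^C$ for all $s\in[0,1]$.*

The proof is in the Appendix.

The next lemma uses the method of characteristics [SW]. Bounding overlaps through products of two resolvents is an idea of Cipolloni, Erdős and Schröder [CES], and it is combined with characteristics in [CEH].

**Lemma 4.2.** *Let $G=(H_s-w)^{-1}$ and $\eta=\operatorname{Im}w>0$. Let $m=m(w)$ be the Stieltjes transform of the semicircle law on $[-2,2]$, and $\rho=\operatorname{Im}m$.*

*(a) If $n\eta\rho\ge n^c$ for a fixed $c>0$, then $|\underline G-m|\prec1/(n\eta)$.*

*(b) If $\eta=n^{-3/5}$ and $|\operatorname{Re}w|\le2-n^{-1/50}$, then on an overwhelming event $\operatorname{tr}(\operatorname{Im}G\,W\operatorname{Im}G\,W^T)\le Cn|W|^2$ for all hard $W$.*

*Proof.* (a) Let $H(\tau)$ be a Brownian motion with $H(0)=0$ and $H(1)=H_s$. Put $w_\tau=w+(1-\tau)m$ and $\eta_\tau=\operatorname{Im}w_\tau$, and let $G=(H(\tau)-w_\tau)^{-1}$ and $\Delta=\underline G-m$. Then $G=m$ at $\tau=0$, and $d\eta_\tau=-\rho\,d\tau$. By Itô's formula and (2.3),
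$$dG=-G\,dH\,G+G\mathcal EG\,d\tau,\qquad \mathcal E=\Phi_s(\Delta)+\frac1n\sum_B\phi_{B,s}BGB.$$
Stop when $|\Delta|=\rho/\log n$. Until then, the identity $GG^*=\operatorname{Im}G/\eta_\tau$ and Cauchy–Schwarz give
$$\|G\|_2^2\le\frac{Cn\rho}{\eta_\tau},\qquad|\underline{GWG}|\le\Big(1+\frac1{\log n}\Big)\frac\rho{\eta_\tau}|W|\quad(W\in M_a(\mathbb C)).$$
The martingale part of $\Delta$ has variance rate $O(\rho n^{-2}\eta_\tau^{-3})$. The second term of $\mathcal E$ contributes a drift $O(\rho n^{-1}\eta_\tau^{-2})$. Hence
$$|\Delta_\tau|\le O_\prec\Big(\frac1{n\eta_\tau}\Big)+\Big(1+\frac1{\log n}\Big)\int_0^\tau\frac{\rho}{\eta_{\tau'}}|\Delta_{\tau'}|\,d\tau'.$$
Gronwall's inequality gives $|\Delta_\tau|\prec1/(n\eta_\tau)$. This is below the stopping threshold, which proves (a).

(b) Here $\rho\ge cn^{-1/100}$. Let $G_1,G_2\in\{G,\bar G\}$, with corresponding $m_i$ and $\mathcal E_i$. Put $\mathcal T(W)=\underline{G_1WG_2}$, and let $\mathcal T'$ be its compression to $\mathcal A^\perp$. Let $\theta<1$ be the norm of $\Phi$ on $\mathcal A^\perp$.

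Stop when one of the four maps $\mathcal T'$ has norm $2/(1-\theta)$. Until then, for hard $W$ of norm one,
$$\|G_1WG_2\|_2^2=\eta_\tau^{-2}\operatorname{tr}(\operatorname{Im}G\,W\operatorname{Im}G\,W^T)\le Cn\eta_\tau^{-2}.\tag{4.1}$$
The drift of $G_1WG_2$ is
$$G_1\Phi_s(\mathcal TW)G_2+\frac1n\sum_B\phi_{B,s}G_1B(G_1WG_2)^TBG_2+G_1\mathcal E_1G_1WG_2+G_1WG_2\mathcal E_2G_2.$$
Apply $n^{-1}\operatorname{tr}(W'\,\cdot)$ with $W'$ hard of norm one. By (4.1), the second term is $O(n^{-1}\eta_\tau^{-2})$. The last two are at most
$$n^{-1}\|\mathcal E\|\,\|G\|_2\,\|G_1WG_2\|_2\prec n^{-1}\eta_\tau^{-5/2}.$$
The martingale has variance rate $O(n^{-2}\eta_\tau^{-4})$.

The first term gives $\mathcal T'\Phi_s\mathcal T'$ plus products of two entries of $\mathcal T$ between $\mathcal A$ and $\mathcal A^\perp$. Since $AG(\zeta)=\pm G(\pm\zeta)A$ for $A\in\mathcal A_\pm$, each such entry has the form
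$$\pm n^{-1}\operatorname{tr}\big(G(\zeta_1)G(\zeta_2)W\big),\qquad W\text{ hard},\quad\zeta_1,\zeta_2\in\{\pm w_\tau,\pm\bar w_\tau\}.$$
This is a divided difference of $\zeta\mapsto n^{-1}\operatorname{tr}(G(\zeta)W)$. That function is $\prec1/(n\eta_\tau)$ within distance $\eta_\tau/2$ of the four points. Indeed, $\operatorname{tr}_aW=0$, and (a) applies to $H(\tau)/\sqrt\tau$ by Harnack's inequality and the identity $m(w_\tau/\sqrt\tau)=\sqrt\tau\,m$. A union bound over a fine grid makes the estimate uniform in $\tau$ and $\zeta$. By Cauchy's estimate, each of these entries is $\prec n^{-1}\eta_\tau^{-2}$.

After integration, all errors are $\prec(\rho n\eta^{3/2})^{-1}\le Cn^{-9/100}$. Thus
$$\mathcal T'_\tau=m_1m_2+\int_0^\tau\mathcal T'\Phi_s\mathcal T'\,d\tau'+o(1).$$
The exact solution $m_1m_2(1-\tau m_1m_2\Phi_s)^{-1}$ has norm at most $1/(1-\theta)$. By Gronwall's inequality the process is not stopped, and (4.1) at $\tau=1$ is the claim. ∎

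Let $X\in\mathfrak p$ be invertible, and let $v$ be a unit eigenvector in the range of some $e_j$, with eigenvalue $\lambda$. The *cell* $\mathcal Av$ has dimension at most $8$, and $X=\pm\lambda$ on $\mathcal A_\pm v$. The cell and its orthogonal complement are invariant under $\mathcal A$ and $X$. So $\mathbb R^N$ is an orthogonal sum of cells.

Choose an orthonormal eigenbasis $v_i$ adapted to the cells, with eigenvalues $\lambda_i$. Indices $i,k,l$ on matrices refer to this basis. Put $\gamma_i=(|\lambda_i|+1/n)^{-1/2}$. We call $X$ *regular* if $\|X\|\le C$ and, for all hard $W$ of norm one,
$$\sum_i\gamma_i^2\le n^{1+\varepsilon},\qquad\sum_{i,k\text{ in one cell}}\gamma_i^2|W_{ik}|\le n^{1-c_0},\qquad\sum_{i,k}\gamma_i^2\gamma_k^2W_{ik}^2\le n^{2-2c_0}.\tag{4.2}$$

For $s<1$ put $t=\min\{n^{-1-6\varepsilon},(1-s)/2\}$. In law, $H_s=X_s+\sqrt t\,\hat H$ with independent summands, where $X_s=\sqrt{1-t}\,H_{s/(1-t)}$.

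**Lemma 4.3.** *The event that $X_s$ is regular is overwhelming.*

*Proof.* The matrix $X_s$ has a density on $\mathfrak p$, so it is invertible almost surely. The norm bound is standard, and the factor $\sqrt{1-t}$ is harmless.

By Lemma 4.2(a), the interval $[-\eta,\eta]$ contains $O(n\eta)$ eigenvalues for $n^{-1+\varepsilon/2}\le\eta\le1$. This gives the first bound in (4.2). Integrating $\operatorname{Im}\operatorname{tr}G$ along the segment in Lemma 4.2(b) shows that only $O(n^{1-1/50})$ eigenvalues have $|\lambda_i|>2-n^{-1/50}$.

For the other eigenvalues, Lemma 4.2(b) gives $|W_{ik}|\le Cn^{-1/10}$ whenever $|\lambda_i-\lambda_k|\le2n^{-3/5}$. Within a cell, $W_{ik}=v^TU^TWU'v$ with $U,U'\in\mathcal A_j$ orthogonal, and $U^TWU'$ is hard. The second bound follows.

In the third sum, the pairs with $|\lambda_i|,|\lambda_k|\le n^{-3/5}$ contribute $O(n^{2+2\varepsilon-1/5})$. The remaining pairs contribute $O(n^{8/5+\varepsilon})$. ∎

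Let $\hat{\mathbb E}$ denote expectation over $\hat H$. Put $u(X)=\hat{\mathbb E}F(X+\sqrt t\hat H)$ and
$$F^*(X)=n^\varepsilon\,\hat{\mathbb E}|F(X+\sqrt t\hat H)|+n^{-2\log n}\big(\hat{\mathbb E}|F(X+\sqrt t\hat H)|^2\big)^{1/2}.$$
By Lemma 4.1,
$$\mathbb EF^*(X_s)\le n^\varepsilon\bar M,\qquad\text{where }\bar M:=\mathbb E|F(H_s)|+n^{-\log n}\le n^C.$$
Gaussian integration by parts in (3.2) gives
$$(X+tD)\nabla u=Zu.\tag{4.3}$$

**Lemma 4.4.** *If $X$ is regular, then for every $d\ge0$,*
$$|\nabla_{i_1k_1}\cdots\nabla_{i_dk_d}u(X)|\le C_d\,F^*(X)\,(nt)^{-d/2}\prod_{\nu=1}^d\gamma_{i_\nu}\gamma_{k_\nu}.$$

*Proof.* Move the derivatives onto the Gaussian density and truncate the resulting Hermite polynomial at $n^\varepsilon$. This bounds the left side by $C_dF^*(X)(n/t)^{d/2}$, for every $X\in\mathfrak p$. We improve this crude bound scale by scale.

For $\eta\in[1/n,1]$ let $\gamma_i(\eta)=(|\lambda_i|+\eta)^{-1/2}$ and $\Lambda=\eta\sqrt{n/t}$. Let $S_d(\eta)$ be the maximum, over all indices, of the left side divided by $F^*(X)\Lambda^d\prod_\nu\gamma_{i_\nu}(\eta)\gamma_{k_\nu}(\eta)$. The crude bound gives $S_d(1)\le C_d$. It also bounds this ratio by $C_d$ when all the indices have $|\lambda|\le\eta$.

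Otherwise we may assume $|\lambda_{i_1}|>\eta$. Apply the other $d-1$ derivatives to the $(i_1,k_1)$ entry of (4.3). This expresses $\lambda_{i_1}$ times our derivative through three kinds of terms.

- The right side gives a derivative of order $d-1$, present only if $i_1=k_1$.
- A derivative $\nabla_{i_\nu k_\nu}$ may hit $X$. The matrix $\mathcal P(v_{i_\nu}v_{k_\nu}^T)$ has bounded entries and only links the cells of $i_\nu$ and $k_\nu$. We get $O(1)$ derivatives of order $d-1$, each lacking two indices from the cell of $i_1$.
- The term $tD\nabla$ gives $O(t/n)\sum_l\nabla_{i_1l}\nabla_{lk_1}\cdots u$, of order $d+1$.

For the first two kinds we use $|\lambda_{i_1}|^{-1}\le2\gamma_{i_1}(\eta)^2$. For the third we use $|\lambda_{i_1}|>\eta$ and (4.2). Since $\Lambda^{-1}\le\sqrt{nt}$ and $tn^\varepsilon\Lambda/\eta=n^\varepsilon\sqrt{nt}\le n^{-2\varepsilon}$, we obtain
$$S_d\le C_d\big(1+n^{-2\varepsilon}(S_{d-1}+S_{d+1})\big),\qquad S_0\le1.\tag{4.4}$$

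Suppose that $S_d(\eta)\le C_d$ for all $d$, and let $\max(n^{-\varepsilon}\eta,1/n)\le\eta'\le\eta$. Then $S_d(\eta')\le C_dn^{\varepsilon d}$. If $S_d(\eta')\le C_{d,l}(1+n^{\varepsilon(d-l)})$ for all $d$, then (4.4) gives the same bound with $l+1$ in place of $l$. So $S_d(\eta')\le C_d'$ for all $d$. After $\lceil1/\varepsilon\rceil$ steps we reach $\eta=1/n$, which is the claim. ∎

A *monomial* is a product of traces $\operatorname{tr}(DW_1DW_2\cdots DW_l)$ with $l\ge1$, in which each *letter* $W_i\in M_a$ is soft or hard and has bounded norm. The identity counts as a soft letter. The next bound says that each hard letter gains a power of $n$.

**Proposition 4.5.** *If $s<1$ and $f$ is a monomial of degree $d$ with $h$ hard letters, then*
$$|\langle f\rangle_s|\le C_d\,n^{\varepsilon(d+1)-c_0h}(nt)^{-d/2}\bar M.$$

*Proof.* We have $\langle f\rangle_s=\mathbb E[f(D)u(X_s)]$. The event that $X_s$ is not regular is negligible, by the crude bound above, Cauchy–Schwarz and Lemma 4.1.

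For regular $X$, expand $f(D)u(X)$ in the basis $v_i$. Conjugation by the reflection in a cell fixes $X$ and preserves $u$. So a derivative of $u$ vanishes at $X$ unless its $2d$ indices can be paired within cells.

For each letter define a matrix indexed by cells,
$$\tilde W_{cc'}=\sum_{i\in c,\,k\in c'}\gamma_i|W_{ik}|\gamma_k.$$
By Lemma 4.4, each pairing contributes at most $C_dF^*(X)n^{-d}(nt)^{-d/2}$ times a product of traces of products of the $\tilde W$ and their transposes. Each letter occurs once in this product. A trace with one factor is $\operatorname{tr}\tilde W$, and a longer trace is at most the product of the Hilbert–Schmidt norms of its factors. By (4.2), a soft letter therefore contributes $O(n^{1+\varepsilon})$ and a hard letter $O(n^{1-c_0})$. ∎

## 5. The key asymptotics

In this section $s\le s_1:=1-2n^{-1-6\varepsilon}$, so Proposition 4.5 reads
$$|\langle f\rangle_s|\le C_d\,n^{\varepsilon(4d+1)-c_0h}\bar M.\tag{5.1}$$

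Let $q(D)$ be a matrix-valued polynomial. Apply it to $XDF=\frac2nRZF$ and take the trace. Then commute $X$ to the left and integrate by parts. This gives the exact equation
$$\Big\langle\operatorname{tr}\big(q\,(D+\mathcal V)D\big)+\hat{\mathbb E}\operatorname{tr}\big(dq[\hat H]\,\hat HD\big)-\frac2n\operatorname{tr}(qRZ)\Big\rangle_s=0,\qquad\mathcal V=s\sideset{}{'}\sum_B\phi_BBR^{-1}DB^T.\tag{5.2}$$
Here $dq[\hat H]$ is the derivative of $q$ in the direction $\hat H$. The middle term is evaluated by the contraction rules
$$\begin{aligned}\hat{\mathbb E}\operatorname{tr}(q_1\hat Hq_2\hat HD)&=\frac1n\sum_A\phi_A\big[\operatorname{tr}(A^Tq_2)\operatorname{tr}(q_1AD)+\operatorname{tr}(q_1Aq_2^TAD)\big],\\ \hat{\mathbb E}\operatorname{tr}(\hat Hq_1)\operatorname{tr}(\hat Hq_2)&=\frac1n\sum_A\phi_A\operatorname{tr}\big((q_1+q_1^T)Aq_2A^T\big).\end{aligned}$$

Let $T=(T_j)$ be the vector of the traces $T_j=\operatorname{tr}(e_jD)$, where $j$ runs over the Wigner–Dyson components. It may be empty. A *bounded polynomial* is one whose degree and coefficients are bounded independently of $n$, $s$, $z$ and $\varepsilon$.

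**Proposition 5.1.** *For every monomial $f$ with $h$ hard letters and every $\omega>0$, there is a bounded polynomial $P$ with*
$$\langle f\rangle_s=n^{-\lceil h/2\rceil}\langle P(T)\rangle_s+O(n^{-\omega}).$$

*Proof.* For monomials with $h$ hard letters, write $f\equiv f'$ if $\langle f-f'\rangle_s$ is a bounded linear combination of terms of two types:

1. $\langle f''\rangle_s$, where $f''$ has at least $h+1$ hard letters;
2. $n^{-1}\langle f''\rangle_s$, where $f''$ has at least $h-2$ hard letters.

Let $V$ be a word in $D$ and letters, multiplied by a scalar monomial. We claim that, for hard $W$ and soft $A$,
$$\operatorname{tr}(VD^3)\equiv-\operatorname{tr}(VD),\tag{5.3}$$
$$\operatorname{tr}(VDWD^2)\equiv-\operatorname{tr}(VD^2\Phi_s(W)D),\tag{5.4}$$
$$f\operatorname{tr}(AD^2)\equiv2\operatorname{tr}_a(ARZ)\,f.\tag{5.5}$$
To prove these, take $q=VD$, $q=VDW$ and $q=fA$ in (5.2).

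A contraction keeps its factor $1/n$ unless it creates a trace containing no $D$. This happens only for the last $D$ in $VD$ or $VDW$. It yields $\operatorname{tr}(VD)$ in the first case, and zero in the second because $W\perp\mathcal A$.

In every other contraction, and in the last term of (5.2), the only possible merger of two hard letters involves the final letter $W$ of $q$. We split the merged letter into its soft and hard parts. All these terms are of type 2.

For $q=VD$ and $q=fA$, the term with $\mathcal V$ has two additional hard letters. For $q=VDW$ it is
$$s\sideset{}{'}\sum_B\phi_B\operatorname{tr}(VD\,WB\,R^{-1}DB^TD).$$
The hard part of $WB$ gives terms of type 1. For the soft part, (2.2) gives
$$s\sideset{}{'}\sum_B\phi_B\sum_A\operatorname{tr}_a(A^TWB)\,AR^{-1}DB^T=\sum_AAR^{-1}D\,\Phi_s(A^TW)=\sum_AAA^TR^{-1}D\,\Phi_s(W)=D\,\Phi_s(W).$$
This proves the claim.

Applying (5.3), then (5.4) twice, then (5.3) again, we find
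$$\begin{aligned}\operatorname{tr}(VDWD)&\equiv-\operatorname{tr}(VDWD^3)\equiv\operatorname{tr}(VD^2\Phi_s(W)D^2)\\&\equiv-\operatorname{tr}(VD^3\Phi_s^2(W)D)\equiv\operatorname{tr}(VD\,\Phi_s^2(W)D).\end{aligned}\tag{5.6}$$
The map $1-\Phi_s^2$ has a uniformly bounded inverse on $\mathcal A^\perp$. Hence $f\equiv0$ whenever $h\ge1$. For a factor $\operatorname{tr}(WD)$, one first uses (5.3) to pass to $\operatorname{tr}(WD^3)$.

Homogeneous soft letters commute or anticommute with $D$. So if $h=0$, then (5.3) and (5.5) reduce $f$ to a polynomial in the traces $\operatorname{tr}(AD)=\operatorname{tr}(\mathcal P(A)D)$. By (2.4), $\mathcal P(A)\in\mathcal A\cap\mathfrak p$. An odd element of this space is symmetric and anticommutes with itself, so it vanishes. An even element is a combination of the $e_j$ that anticommutes with $\mathcal A_-$. Thus $\operatorname{tr}(AD)$ is linear in $T$, and $f\equiv P(T)$.

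Now iterate on the remainder terms $n^{-l}f''$, where $f''$ has $h''$ hard letters. One step raises the degree by at most $4$. It raises $h''+3l$ by at least $1$, and it does not lower the *weight* $h''+2l$. By (5.1), the terms left after $k$ steps are
$$O\big(n^{\varepsilon(4d+16k+1)-c_0k}\bar M\big).$$
This is $O(n^{-\omega})$ for some $k$ independent of $\varepsilon$. The finished terms have the form $n^{-l}P(T)$ with $2l\ge h$. ∎

**Proposition 5.2.** *There are bounded functions $\dot Q_s$ with $\int_0^1\dot Q_s\,ds=Q(z)$, and bounded quadratic forms $\mathcal Q_s$, with the following property. For every bounded polynomial $P$ and every $\omega$, there is a bounded polynomial $P_1$ such that*
$$\partial_s\langle P(T)\rangle_s=\big\langle(\dot Q_s+\mathcal Q_s(T))P(T)\big\rangle_s+n^{-1}\langle P_1(T)\rangle_s+O(n^{-\omega}).$$

*Proof.* By (3.1), we must evaluate $n\langle P(T)\operatorname{tr}(W'DWD)\rangle_s$ for hard $W,W'$. We repeat (5.6), now keeping the terms of weight $2$.

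Suppress the factor $P(T)$ and the brackets. Write $\simeq$ for equality up to terms of weight at least $3$ and up to $n^{-1}$ times a quadratic form in $T$. By Proposition 5.1, the former contribute only to $P_1$ and the error. The latter define $\mathcal Q_s$.

Rule (5.3) merges no hard letters, so it holds with $\simeq$. Contractions with $P(T)$ merge none either. Put $W_1=\Phi_s(W)$.

For $q=DW'DW$, two terms merge the hard letters. The first $D$ gives $n^{-1}\sum_A\phi_A\operatorname{tr}(WA^TW'D)\operatorname{tr}(AD)\simeq0$. The second $D$ gives a transposed term, and so
$$\operatorname{tr}(W'DWD^3)+\operatorname{tr}(W'D^2W_1D^2)\simeq-\frac1n\sum_A\phi_A\operatorname{tr}(W'AW^TAD^2).$$

For $q=W'D^2W_1$, the mergers come from the last term of (5.2) and from the transposed term of the first $D$. Using $DAD=\phi_AAD^2$, we get
$$\operatorname{tr}(W'D^2W_1D^2)+\operatorname{tr}(W'D^3\Phi_s^2(W)D)\simeq\frac2n\operatorname{tr}(W_1RZW'D^2)-\frac1n\sum_A\operatorname{tr}(W'AW_1^TAD^2).$$

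Subtract the two equations and use (5.3) and (5.5):
$$\operatorname{tr}\big(W'D\,(1-\Phi_s^2)(W)\,D\big)\simeq\frac4n\operatorname{tr}_a(W_1RZW'RZ)+\frac2n\sum_A\operatorname{tr}_a\big(W'A(\phi_AW-W_1)^TARZ\big).$$
Insert $W'=B^T$ and $W=(1-s^2\phi_B^2)^{-1}R^{-1}BR^{-1}$ in (3.1). This gives
$$\dot Q_s=\sideset{}{'}\sum_B\Big[\frac{s\phi_B^2}{1-s^2\phi_B^2}\operatorname{tr}_a(B^TZBZ)+\frac12\sum_A\frac{\phi_A\phi_B}{1+s\phi_A\phi_B}\operatorname{tr}_a(B^TAB^TAR^{-1}Z)\Big].$$

For $A=a_j^{-1/2}U\in\mathcal A_j$, replace the hard basis elements $B\in e_jM_ae_j$ by $BU$, which has eigenvalue $\phi_A\phi_B$. This shows that all $\dim\mathcal A_j$ choices of $A$ contribute equally. The double sum is therefore
$$\frac12\sideset{}{'}\sum_B\frac{\phi_B}{1+s\phi_B}\operatorname{tr}_a(ZB^2).$$
Integration over $s\in[0,1]$ gives $Q(z)$. ∎

## 6. Proof of the Main Theorem

By (2.5) and Lemma 8.1, there is a constant $C_1$ with $|M(0)|\ge n^{1-C_1}$. We take $\omega=C_1+2$.

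### 6.1. Chiral and Bogoliubov–de Gennes ensembles

If there is no Wigner–Dyson component, then $T$ is empty. Proposition 5.2 becomes
$$M'(s)=\big(\dot Q_s+O(1/n)\big)M(s)+O(n^{-\omega}).$$
Hence $M(s_1)=e^{Q(z)}M(0)(1+O(1/n))$, for complex $z$ as well.

### 6.2. Wigner–Dyson ensembles

Now let $z$ be real. The operator $T_j$ shifts the spectrum of the $j$-th block on the scale of one level spacing, and we must show that this has no effect. We spread the shift over $\log n$ scales, an idea borrowed from proofs of the Mermin–Wagner theorem.

**Lemma 6.1.** *There is a constant $C_2$ with the following property. Let $d$ be given and let $\varepsilon$ be small in terms of $d$. If $s\le s_1$ and $M(s)\ge n^{-C_1}$, there is a probability measure $\pi_s$ on the ball of radius $C_2$ such that*
$$\langle P(T)\rangle_s/M(s)=\int P\,d\pi_s+O(1/\log n)$$
*for all bounded polynomials $P$ of degree at most $d$.*

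*Proof.* Put $\delta=c_0/2$, $\eta_1=n^{-1+\delta}$, $\eta_2=n^{-1+2\delta}$ and $\ell=\delta\log n$. Write $X=X_s$ and $G_\eta=(X-\mathrm i\eta)^{-1}$. For a Wigner–Dyson index $j$ let
$$\chi(X)=\frac1\ell\int_{\eta_1}^{\eta_2}\operatorname{Im}G_\eta\,d\eta,\qquad\Xi_j=\frac2\ell\int_{\eta_1}^{\eta_2}\operatorname{Re}\operatorname{tr}(e_jG_\eta)\,d\eta.$$
Then $0\le\chi(\lambda_i)\le\min(1,C\eta_2\gamma_i^2)$. Lemma 4.2(a) gives $\operatorname{Re}\operatorname{tr}(e_jG_\eta)\prec1/\eta$, and so $\Xi_j\prec1$. Let $\Sigma_X$ be the covariance of $X$, and let $\partial_j$ be the derivative along the vector field $\Sigma_X(e_j\chi(X))$.

*Step 1. For $u_P=P(T)u$, on an overwhelming event,*
$$\partial_ju_P=T_ju_P+O(n^{-\delta/2})F^*(X).\tag{6.1}$$
By (4.2), the function $u_P$ satisfies the bounds of Lemma 4.4 up to a factor $n^{C\varepsilon}$. Its gradient links no two distinct cells. So the hard part of $\Sigma_X$ contributes at most
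$$n^{C\varepsilon-1}\eta_2\sideset{}{'}\sum_B\sum_{i,k}\gamma_i^2\gamma_k^2B_{ik}^2\,F^*\le n^{C\varepsilon-c_0}F^*.\tag{6.2}$$
Up to the harmless factor $1-t$, the soft part differs from $T_ju_P$ by $\frac{2r_j}n\sum_i(1-\chi(\lambda_i))\nabla_{ii}u_P$, summed over the $j$-th block. Applying $P(T)$ to (4.3) gives
$$\lambda_i\nabla_{ii}u_P=z_ju_P+O(n^{C\varepsilon-1}\gamma_i^2)F^*.$$
Moreover,
$$\frac{1-\chi(\lambda)}\lambda=\frac1\ell\int_{\eta_1}^{\eta_2}\frac\lambda{\lambda^2+\eta^2}\,\frac{d\eta}\eta.$$
This function is bounded by $1/\eta_1$, and its sum over the eigenvalues of the block is $\prec1/\eta_1$. The difference is therefore $O(n^{C\varepsilon-\delta})F^*$, which proves (6.1).

*Step 2. Integration by parts.* Let $X'$ be an independent copy of $X$, with expectation $\mathbb E'$. For smooth $\Theta$ of polynomial growth, $\mathbb E[\partial_j\Theta]=\mathbb E[\Theta\,\tilde\Xi_j]$, where
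$$\tilde\Xi_j=\frac1\ell\int_{\eta_1}^{\eta_2}\operatorname{Im}\Big[\operatorname{tr}(e_jXG_\eta)+\operatorname{tr}\big(e_jG_\eta\,\mathbb E'[X'G_\eta X']\big)\Big]d\eta.$$
We claim that, on an overwhelming event,
$$\tilde\Xi_j=\Xi_j+O(n^{-\delta/2}),\qquad\partial_k\Xi_j=\mathbf 1_{j=k}\,\sigma_j+O(n^{-\delta/2}),\tag{6.3}$$
with deterministic $\sigma_j=O(1/\log n)$.

The first term of the integrand has imaginary part $\eta\operatorname{Re}\operatorname{tr}(e_jG_\eta)\prec1$, which is negligible. For the second term use (2.3). Since $m(\mathrm i\eta)$ is purely imaginary and equals $\mathrm i+O(\eta)$, Lemma 4.2(a) gives
$$n\operatorname{Im}\operatorname{tr}_a\big(e_j\underline{G_\eta}\,\Phi_{s/(1-t)}(\underline{G_\eta})\big)=2\operatorname{Re}\operatorname{tr}(e_jG_\eta)+O_\prec\big(1+n^{-1}\eta^{-2}\big).$$
There remain the terms $n^{-1}\operatorname{tr}(e_jG_\eta BG_\eta B)$. For soft $B$ they are $\prec1+n^{-1}\eta^{-2}$ by Cauchy's estimate, because $\mathcal A_j$ commutes with $G_\eta$. For hard $B$ they are $O(n^{1-2c_0})$ by (4.2). Integration in $\eta$ gives the first claim.

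For the second claim, note that
$$\nabla\Xi_j=\frac2\ell e_j\big(\operatorname{Im}G_{\eta_1}-\operatorname{Im}G_{\eta_2}\big).$$
The hard part of $\partial_k\Xi_j$ is bounded as in (6.2). The soft part is $\mathbf 1_{j=k}(1-t)\frac{2r_j}n\operatorname{tr}(\chi(X)\nabla\Xi_j)$. By divided differences, $\operatorname{tr}(e_j\operatorname{Im}G_\eta\operatorname{Im}G_{\eta'})$ differs from its semicircle value by $O_\prec(1/\eta\eta')$. The semicircle value of the soft part is $O(1/\ell)$, because $0\le\chi\le1$. This proves (6.3).

*Step 3. Conclusion.* The quantities in (6.3) are deterministically bounded by $n^C$. Take $\Theta=\Xi_j^{2p-1}$ with $p=\lceil\log n\rceil$. Then $y=\|\Xi_j\|_{L^{2p}}$ satisfies $y^{2p}\le Cy^{2p-2}+y^{2p-1}+1$, so $y\le C$.

Hence $\mathbb P(|\Xi|>C_2)$ is smaller than any prescribed power of $n$ once $C_2$ is large, independently of $\varepsilon$. We have $u\ge0$, $\mathbb Eu=M(s)\ge n^{-C_1}$ and $\mathbb Eu^2\le n^C$. So for suitable $C_2$, this event also contributes $O(1/n)$ to every fixed moment of $\Xi$ under the weight $u/M(s)$. Let $\pi_s$ be the law of $\Xi$ under that weight, conditioned on $|\Xi|\le C_2$.

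For multi-indices $\mathbf k,\mathbf l$ put $I(\mathbf k,\mathbf l)=\mathbb E[(T^{\mathbf k}u)\,\Xi^{\mathbf l}]$. Integrate by parts with $\Theta=(T^{\mathbf k}u)\Xi^{\mathbf l}$. By (6.1) and (6.3),
$$I(\mathbf k+\mathbf 1_j,\mathbf l)=I(\mathbf k,\mathbf l+\mathbf 1_j)-l_j\sigma_jI(\mathbf k,\mathbf l-\mathbf 1_j)+O(n^{-\delta/3})M(s).$$
Induction on $|\mathbf k|$ gives $I(\mathbf k,\mathbf l)=I(0,\mathbf k+\mathbf l)+O(M(s)/\log n)$. Take $\mathbf l=0$. ∎

Choose $\varepsilon$ so small that Lemma 6.1 covers the polynomials produced by Propositions 5.1 and 5.2, here and in Section 6.3. Their degrees do not depend on $\varepsilon$. Put $\nu(s)=\langle|T|^2\rangle_s/M(s)$. Proposition 5.2 and Lemma 6.1 give
$$|\nu|\le C,\qquad|\nu'|\le C|\nu|+o(1),\qquad|(\log M)'-\dot Q_s|\le C|\nu|+o(1),\tag{6.4}$$
as long as $M(s)\ge n^{-C_1}$. Since $(\log M)'$ is bounded, this condition persists up to $s_1$.

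It remains to show that $\nu(0)\to0$. At $s=0$ the blocks are independent, so we may consider one of them. By Lemma 6.1, applied for each degree, every subsequence has a further subsequence along which the numbers $\langle T_j^k\rangle_0/M(0)$ converge to the moments of a bounded random variable $\xi$.

The variable $\operatorname{tr}\hat H_j$ is Gaussian with variance $2\beta$. Also $\langle T_j^k\rangle_0=\mathbb E[F\,\mathrm{He}_k(\operatorname{tr}\hat H_j)]$, with the Hermite polynomials for that variance. So under the weight $F/M(0)$, the trace converges in law to $\xi$ plus an independent $N(0,2\beta)$ variable. The Cameron–Martin formula and Fatou's lemma give, for every real $x$,
$$\mathbb Ee^{x\xi}\le\liminf\frac{\mathbb E|\det(\hat H_j+2r_jx/n)|^{z_j}}{\mathbb E|\det\hat H_j|^{z_j}}.$$
By Lemma 8.1 the right side is bounded independently of $x$. Hence $\xi=0$ and $\nu(0)\to0$.

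Gronwall's inequality in (6.4) now gives $M(s_1)=e^{Q(z)}M(0)(1+o(1))$.

### 6.3. Removing the classical component

This step is common to both cases. By (3.1), the derivative $M^{(l)}(s)$ is $n^l$ times a bounded combination of terms $\langle f\rangle_s$ with $d=h=2l$. Proposition 5.1 and the preceding subsections give
$$|M^{(l)}(s_1)|\le C_l|M(s_1)|.$$
For $s_1\le s<1$ we have $t=(1-s)/2$, and Proposition 4.5 gives
$$|M^{(l)}(s)|\le C_l\,n^{C-c_0l}(1-s)^{-l},$$
with $C$ independent of $l$ and $\varepsilon$.

Put $s_2=1-e^{-n^3}$. Taylor's formula of a large fixed order $l$, with integral remainder, yields
$$M(s_2)=M(s_1)\big(1+O(1/n)\big)+O(n^{C+3-c_0l})=M(s_1)\big(1+O(1/n)\big).$$

On an overwhelming event, the determinants of corresponding blocks of $H$ and $H_{s_2}$ are at most $e^{Cn}$ in modulus and differ by at most $e^{-n^3/4}$. The case $z=(2,\dots,2)$ of what we have proved therefore gives $\mathbb E(\det H)^2\ge e^{-Cn}$.

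The Carbery–Wright inequality [CW] states that a Gaussian polynomial $f$ of degree $N$ satisfies $\mathbb P(|f|\le x\|f\|_{L^2})\le CNx^{1/N}$. So on an overwhelming event all $|\det H_j|\ge e^{-2n^2}$, and there $F(H_{s_2})=F(H)(1+O(e^{-n}))$. With Lemma 4.1 this gives $M(1)=M(s_2)+O(n^{-\omega})$. Theorem 3.1 is proved. ∎

## 7. Mod-Gaussian convergence and precise deviations

Let $L$ be as in Proposition 2.1, and let $\alpha_j,\beta_j$ be the parameters of its components. Put
$$t_n=\frac14\sum_j\mu_j^2\dim\mathcal A_j\,\log n,\qquad\Lambda_n=\log|\det L|-bn\Big(\log\kappa-\frac12\Big)-\frac12\sum_j\mu_j\Big(\alpha_j-\frac{\beta_j}2\Big)\log n.$$
The last sum omits the Wigner–Dyson components. The integer $\sum_j\mu_j^2\dim\mathcal A_j$ is the dimension of the symmetry algebra of the Hamiltonian built in the proof of Proposition 2.1.

**Theorem 7.1.** *Let $n\to\infty$ through even integers.*

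*(a) $\Lambda_n/\sqrt{t_n}$ converges in law to $N(0,1)$. For $x>0$, we have $\log\mathbb P(\Lambda_n\ge xt_n)\sim-t_nx^2/2$.*

*(b) Suppose that no component is of Wigner–Dyson type. Then $\Lambda_n$ converges mod-Gaussian on $\{\operatorname{Re}z\ge0\}$ with parameters $t_n$. More precisely, locally uniformly on this half-plane,*
$$e^{-t_nz^2/2}\,\mathbb Ee^{z\Lambda_n}=\psi(z)\big(1+O(1/n)\big),\qquad\psi(z)=e^{Q(z\mu/2)}\prod_j\Psi_j(z\mu_j/2).$$
*Moreover, for $x>0$,*
$$\mathbb P(\Lambda_n\ge xt_n)=\frac{e^{-t_nx^2/2}}{x\sqrt{2\pi t_n}}\,\psi(x)\big(1+o(1)\big).$$

*Proof.* Apply Theorem 3.1 with $z_j=z\mu_j/2$.

(a) By (2.5) and Lemma 8.1, $\mathbb Ee^{z\Lambda_n}\asymp e^{t_nz^2/2}$ for $z\ge0$. The tail estimate follows by the Gärtner–Ellis argument.

The classical log-determinants are asymptotically normal, by (2.5) and, in the Wigner–Dyson classes, by [D]. Their normalised Laplace transforms are bounded on compact subsets of $[0,\infty)$, so they converge there to the Gaussian one. By Theorem 3.1 the same holds for $\Lambda_n/\sqrt{t_n}$. Convergence of Laplace transforms on an interval implies convergence in law [MRS].

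(b) The first claim follows from (2.5). Now tilt the law by $e^{x\Lambda_n}$, with expectation $\mathbb E^x$. Parseval's identity and the first claim give
$$\sqrt{2\pi t_n}\,\mathbb E^xf(\Lambda_n-xt_n)\to\int f$$
for continuous integrable $f$ with compactly supported Fourier transform. Such functions approximate $e^{-xy}\mathbf 1_{y\ge0}$ in $L^1$ from above and from below. Undoing the tilt gives the result. ∎

**Example 7.2 (random parallelotopes).** Let $S$ be a doubly stochastic $b\times b$ matrix for which $1$ is a simple singular value. Let $L$ have independent centred real Gaussian entries, of variance $S_{kl}/n$ in block $(k,l)$. Then $|\det L|$ is the volume of the parallelotope spanned by the rows.

Here $\Phi$ acts as $\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$ on diagonal matrices and vanishes on their orthogonal complement. The class is BDI, and $\hat L$ has i.i.d. entries of variance $1/bn$. For $\operatorname{Re}z\ge0$,
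$$\frac{\mathbb E|\det L|^z}{\mathbb E|\det\hat L|^z}\longrightarrow{\det}'(1-S^TS)^{-z(z-1)/4}.$$
At $z=2$ this agrees with McCullagh's approximation for permanents [M]. At $z=1$ it shows that the expected volume is asymptotically independent of the profile.

**Example 7.3 (a degenerate Bogoliubov–de Gennes model).** Let $Y_1,Y_2,Y_3$ be symmetric, and let
$$L=\frac1{\sqrt2}\begin{pmatrix}0&Y_1&Y_2\\-Y_1&0&Y_3\\-Y_2&-Y_3&0\end{pmatrix}.$$
Its law is supported on about one third of the dimensions of the antisymmetric matrices. The Hamiltonian $\begin{pmatrix}0&L\\-L&0\end{pmatrix}$ is of class D, so $\hat L$ is Gaussian antisymmetric with entries of variance $1/3n$.

The map $W\mapsto\sum L_iWL_i^T=\frac12(\operatorname{tr}_3(W)I-W^T)$ has eigenvalue $-\frac12$ on traceless symmetric matrices and $\frac12$ on antisymmetric ones. For $\operatorname{Re}z\ge0$ we obtain
$$\frac{\mathbb E|\det L|^z}{\mathbb E|\det\hat L|^z}\longrightarrow\Big(\frac43\Big)^{4z^2}\Big(\frac{243}4\Big)^{z/2}.$$

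## 8. Appendix

*Proof of Lemma 4.1.* By Hölder's inequality it suffices to consider one block, and to show that $\mathbb E(\det H_s)^k\le n^Ce^{-kN/2}$ for each fixed even $k$.

Let $\vartheta$ be an $N\times2k$ matrix of Grassmann variables, and let $J$ be the standard symplectic matrix of size $2k$. Then
$$(\det H_s)^k=\pm\int\exp\big(\tfrac12\operatorname{tr}(H_s\vartheta J\vartheta^T)\big)\,d\vartheta.$$
Regard $\vartheta$ as $n$ vectors $\vartheta_l$ of length $2ka$, and put $q=\sum_l\vartheta_l\vartheta_l^T$, an antisymmetric matrix. By (2.3), the expectation of the integrand is
$$\exp\Big(\frac1{4n}\operatorname{tr}(q^T\mathcal Wq)\Big),\qquad\mathcal W=-\Phi_s\otimes J\otimes J.$$
The map $\mathcal W$ is a symmetric contraction on antisymmetric matrices.

Let $\Gamma_0$ be standard Gaussian on that space, and let $\Gamma=\sqrt{2/n}\,\mathcal W^{1/2}\Gamma_0$, with a complex square root. The last exponential equals $\mathbb E\exp(\frac12\operatorname{tr}(\Gamma^Tq))$. Integrating out the $\vartheta_l$ gives $\mathbb E(\det H_s)^k=\pm\mathbb E(\operatorname{Pf}\Gamma)^n$.

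By the arithmetic-geometric mean inequality,
$$|\operatorname{Pf}\Gamma|^n\le\big(\|\Gamma_0\|_2^2/kN\big)^{kN/2}.$$
The variable $\|\Gamma_0\|_2^2$ is chi-square with a fixed number of degrees of freedom, so Stirling's formula finishes the proof. ∎

**Lemma 8.1.** *Let $\hat H_j$ be of Wigner–Dyson type, and let $z$ lie in a compact subset of $[0,\infty)$. There are $c,C>0$, independent of $x$, such that for every real $x$ and all $n\ge n_0(x)$,*
$$\mathbb E|\det(\hat H_j+x/n)|^z\le Ce^{-a_jnz/2}n^{\beta z^2/2},\qquad\mathbb E|\det\hat H_j|^z\ge ce^{-a_jnz/2}n^{\beta z^2/2}.$$

*Proof.* Put $p=a_jn/\beta$, $y=\beta z$ and $h=x\sqrt p/n$. By the tridiagonal model [DE], the variable $|\det(\hat H_j+x/n)|^z$ has the law of $(p!/p^p)^{y/2}|P_p|^y$, where $P_0=1$, $P_{-1}=0$ and
$$P_{k+1}=\frac{\xi_k+h}{\sqrt{k+1}}P_k-\frac{\zeta_k}{\sqrt{k(k+1)}}P_{k-1}.$$
The second term is absent for $k=0$. The variables $\xi_k\sim N(0,2/\beta)$ and $\zeta_k\sim\chi^2_{\beta k}/\beta$ are independent.

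Write $(P_k,P_{k-1})=\varrho_k(\cos\theta_k,\sin\theta_k)$. A second-order Taylor expansion shows that the conditional expectation of $(\varrho_{k+1}/\varrho_k)^y$ is
$$1+\frac y{\beta k}+\Big(\frac{y(y-2)}\beta-\frac y2\Big)\frac{\sin^2\theta_k}k-\frac{yh\sin2\theta_k}{2\sqrt k}+O\Big(k^{-3/2}+\frac{|h|}k\Big).$$
Also $\theta_{k+1}=\theta_k+\pi/2+O(k^{-1/2})$ in every conditional moment. The conditional expectation of $(\varrho_{k+2}/\varrho_k)^y$ is therefore
$$1+\frac{y^2/\beta-y/2}k+O\Big(k^{-3/2}+\frac{|h|}k\Big).$$
Since $|h|\log p\to0$, we get $\mathbb E\varrho_k^y\asymp k^{y^2/2\beta-y/4}$ for $1\le k\le p$. With Stirling's formula this gives the upper bound.

For the lower bound let $h=0$, and condition on the recursion up to $k_0=\lfloor p/2\rfloor$. The conditional second moments satisfy
$$\mathbb EP_{k+1}^2\ge\frac2{\beta(k+1)}\mathbb EP_k^2+\Big(1-\frac1k\Big)\mathbb EP_{k-1}^2.$$
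Hence $\mathbb EP_p^2\ge c\varrho_{k_0}^2$, while the two-step estimate gives $\mathbb EP_p^4\le C\varrho_{k_0}^4$. By the Paley–Zygmund inequality, $|P_p|\ge c\varrho_{k_0}$ with conditional probability at least $c$. ∎
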